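# How many cells do the two Q-tables need? A group-theoretic approach to symbolic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model of a continuous plant yields a lower and an upper Q-table, and the gap between them certifies their precision. On a uniform grid, quantization errors accumulate along trajectories and widen this gap. This paper asks whether a better discretization can prevent the accumulation. It answers the question for plants whose finitely many actions preserve distances on an $n$-dimensional compact manifold. Let $H=1/(1-\gamma)$. For small $\varepsilon$, the smallest model with gap at most $\varepsilon$ for every 1-Lipschitz reward has $\Theta(H^{n+k}/\varepsilon^n)$ states, where $k$ counts the state directions generated by commutators of the actions. The upper bound is unconditional. The lower bound covers all symbolic models, including those with overlapping cells or memory. It assumes a spectral gap, which holds, for instance, for all three-dimensional rotations with algebraic entries. Thus uniform grids are order-optimal for attitude control, whereas commuting actions allow a saving of a factor $H^n$. Two case studies show both effects at precisions polynomial in $1/H$.

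## I. Introduction

Tabular Q-learning applies to a continuous plant only after its state space has been discretized. Alaoui and Saoud [1] do this with a symbolic model, whose transitions over-approximate those of the plant. The model gives two Q-tables that enclose the true Q-function. Its grid is chosen from the desired precision, the discount factor and Lipschitz constants, so one grid serves a whole class of rewards.

The effective horizon $H=1/(1-\gamma)$ enters the gap between the tables twice. At each step the model forgets where the state lies within its cell. With cells of size $\eta$, the uncertainty can therefore grow to $H\eta$ in $H$ steps, even if the plant never separates nearby states. The resulting reward error is then summed over about $H$ steps. A uniform grid consequently uses about $(H^2/\varepsilon)^n$ cells for precision $\varepsilon$, against $(H/\varepsilon)^n$ if errors did not accumulate. For $\gamma=0.99$ and $n=3$, the ratio is $10^6$.

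This paper asks whether that extra cost is due to the grid or to the plant. It considers distance-preserving plants, such as stepping motors, rigid bodies under discrete rotations and qubits under a finite gate set. For these plants, any growth of uncertainty is created by the model. The optimal number of states turns out to be of order
$$
(H/\varepsilon)^{n-k}\,(H^2/\varepsilon)^{k},
$$
where $k$ is the orbit dimension of a commutator group associated with the actions. Accumulation can be eliminated in $n-k$ directions. Under a spectral gap assumption, no symbolic model eliminates it in the other $k$. Lipschitz constants cannot detect this distinction, since they all equal one.

## II. Related works

Lower and upper Q-tables for nondeterministic transition systems appear in [2]. They are combined in [1] with the abstractions of [3]. Convergence of such bounds under refinement is studied for stochastic systems in [4]. The growth of repeated over-approximations is known in interval analysis as the wrapping effect [5]. Methods for reducing abstraction size include optimizing the aspect ratio of the grid [6] and using non-uniform covers [7]. These works give no lower bound over all models.

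The closest lower bound is that of Delimpaltadakis and Gleizer [8], obtained for autonomous systems by rate-distortion theory. It applies to every finite cover of the set of trajectories. For a distance-preserving plant, $O(D^{-n})$ tubes of radius $D$ cover all trajectories under any given input sequence, for all time. Counting tubes therefore cannot give more than $D^{-n}$. Theorem 1 below gives $t^kD^{-n}$ at horizon $t$, by exploiting the fact that a model must reuse its states under all input sequences.

Several tools are borrowed. Vigolo [9] relates the spectral gap of an action to expansion of the transition graphs of partitions. The comparison of Steiner points with mean widths is used as in convex body chasing [10]. Lemma 3 is a version of the Rokhlin lemma for amenable groups [11], proved by the familiar device of random marks. Rokhlin towers are used in [12] to build nearly deterministic Markov models of a single map. The spectral gap theorems are those of [13], [14].

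## III. Preliminaries and problem statement

### A. Notation

The Euclidean norm is $|\cdot|$. Set $H=1/(1-\gamma)$ and $T=\lceil H\rceil$, and assume $H\ge2$, so that
$$
1/8\le\gamma^T\le e^{-1}.
$$
The letters $c,C$ denote positive constants that depend only on the plant. They never depend on $H$, $\varepsilon$ or the model.

### B. System dynamics

Let $\mathcal S\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $n\ge1$, with normalized volume $\nu$. Let $\mathcal A$ be finite. The plant is
$$
x_{t+1}=R_{a_t}x_t,\qquad R_a\in O(d),\quad R_a\mathcal S=\mathcal S. \tag{1}
$$
By the Mostow–Palais embedding theorem [15], every finite family of isometries of a closed connected Riemannian manifold takes this form, after distances are changed by a bounded factor.

For an action sequence, write $W_t=R_{a_{t-1}}\cdots R_{a_0}$ and $W_0=I$. Let $\mathcal W_t$ be the set of all such products of length at most $t$.

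Let $\Gamma$ be the group generated by the $R_a$, let $G$ be its closure, and let $G^0$ be the identity component of $G$. Define
$$
K=[G^0,G^0],\qquad k=\max_{x\in\mathcal S}\dim Kx .
$$
The group $K$ is compact, connected, semisimple and normal in $G$. Its Haar probability measure is denoted by $m$. Commuting actions give $k=0$.

The following assumption is used only for lower bounds.

**Assumption 1 (spectral gap).** There are a finite set $B\subset\Gamma\cap K$ and $\kappa>0$ such that
$$
\sum_{b\in B}\|f(b\,\cdot)-f\|_2^2\ge\kappa\operatorname{Var}_m(f)\qquad\text{for all }f\in L^2(K).
$$

**Remark 1.** The assumption is vacuous if $K$ is trivial. It also holds if $K$ has a simple Lie algebra and the $R_a$ have algebraic entries. Indeed, by [14, Thm. 1.2], elements that generate a dense subgroup of a compact connected simple Lie group have a spectral gap if their adjoint matrices are algebraic in some basis. Here $\Gamma\cap K$ is dense in $K$, and the pairs generating dense subgroups of $K$ form a nonempty open set [16]. So $\Gamma\cap K$ contains such a pair. The required basis exists because $G$ is the real Zariski closure of a group of algebraic matrices. This covers every family of algebraic rotations of $\mathbb R^3$, since $K$ is then trivial or $SO(3)$. It is conjectured in [14] that algebraicity is unnecessary.

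Some standard geometry is needed. Balls of radius $u\le1$ centered in $\mathcal S$ have measure between $cu^n$ and $Cu^n$. The principal orbit theorem [15] gives an open $G$-invariant set $\mathcal S^*$ of full measure, made of $k$-dimensional $K$-orbits. The quotient $M=\mathcal S^*/K$ is a connected Riemannian manifold, and $x\mapsto Kx$ is a Riemannian submersion.

Fix a compact set $\mathcal S_0\subset\mathcal S^*$ with $\nu(\mathcal S_0)\ge7/8$. There is $D_0>0$ such that, for all $u>0$,
$$
\begin{aligned}
m\{\phi\in K:|\phi z-z|\le u\}&\le Cu^k &&\text{if } z\in\mathbb R^d,\ \operatorname{dist}(z,\mathcal S_0)\le8D_0,\\
\nu\{x':\operatorname{dist}(x',Kx)\le u\}&\le Cu^{n-k}&&\text{if }x\in\mathcal S_0 .
\end{aligned}\tag{2}
$$
The first bound holds because $\phi\mapsto\phi z$ has rank at least $k$ for $z$ in a compact neighborhood of $\mathcal S_0$. The second follows from the submersion.

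Let $V_x$ be the orthogonal projection onto the tangent space of $Kx$ at $x$. It is continuous on $\mathcal S^*$, and $V_{Wx}=WV_xW^{-1}$ for $W\in G$. Uniformly on compact subsets of $\mathcal S^*$,
$$
|x'-x|\le2|V_x(x'-x)|\quad\text{for }x'\in Kx\text{ close enough to }x. \tag{3}
$$

### C. Symbolic models and their Q-tables

**Definition 1.** A *symbolic model* consists of finitely many states $s$, nonempty Borel cells $X_s\subset\mathcal S$ covering $\mathcal S$, and successor sets $\Delta(s,a)$ such that
$$
R_aX_s\subset\bigcup_{s'\in\Delta(s,a)}X_{s'}.
$$
It is *pruned* if $X_{s'}$ meets $R_aX_s$ for every $s'\in\Delta(s,a)$. A *partition model* is a pruned model with disjoint cells.

Cells may have any shape. They may also overlap or coincide, so states can carry clocks or memory.

A reward $g(x,a)$ is *admissible* if it is 1-Lipschitz in $x$. Following [1], the two tables are the solutions of
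$$
\begin{aligned}
\overline q(s,a)&=\sup_{X_s}g(\cdot,a)+\gamma\max_{s'\in\Delta(s,a)}\max_{a'}\overline q(s',a'),\\
\underline q(s,a)&=\inf_{X_s}g(\cdot,a)+\gamma\min_{s'\in\Delta(s,a)}\max_{a'}\underline q(s',a').
\end{aligned}\tag{4}
$$
Induction along value iteration shows that the optimal Q-function $q$ of (1) satisfies $\underline q(s,a)\le q(x,a)\le\overline q(s,a)$ for $x\in X_s$.

### D. Problem statement

A model has *precision* $\varepsilon$ if $\overline q-\underline q\le\varepsilon$ for every admissible reward. The problem is to determine the least number $N(\varepsilon,H)$ of states of such a model. The plant is known exactly, and the model may be tailored to it, to $H$ and to $\varepsilon$.

Deleting successors whose cells miss $R_aX_s$ can only narrow the gap. It therefore suffices to consider pruned models.

### E. Solution strategy

Section IV relates precision to how far abstract paths drift from true trajectories. Section V shows that slow drift produces an almost invariant probability density concentrated near one point per state. The spectral gap forces this density to spread along $K$-orbits, so there must be many states. Section VI constructs a matching partition.

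## IV. Precision and drift of symbolic models

A *path* is a sequence $s_0,a_0,s_1,\dots,s_j$ with $s_{i+1}\in\Delta(s_i,a_i)$. Define the *drift*
$$
\rho_t(x)=\sup|z-W_jx|,
$$
where the supremum is over paths of length $j\le t$ with $x\in X_{s_0}$, and over $z\in X_{s_j}$. In a pruned model with cells of diameter at most $\eta$, one has $\rho_t\le(t+1)\eta$.

**Lemma 1.** A partition model with $\rho_{T-1}\le\delta$ everywhere has precision $4H\delta$.

*Proof.* Along a path, $X_{s_T}$ meets $R_{a_{T-1}}X_{s_{T-1}}$, so it contains a point within $\delta$ of $W_Tx$. Restarting from that point gives $\rho_t\le\delta(1+t/T)$ for all $t$. Hence $\sum_t\gamma^t\rho_t\le2H\delta$.

Fix $x\in X_s$. By (4), $\overline q(s,a)$ is the discounted sum of the upper rewards along some infinite path. Applying the same actions to $x$ gives $\overline q(s,a)\le q(x,a)+2H\delta$.

Now take an action sequence that attains $q(x,a)$. Then $\underline q(s,a)$ is at least the smallest discounted sum of lower rewards along a path with those actions. Thus $\underline q(s,a)\ge q(x,a)-2H\delta$. ∎

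The converse needs more care, because the tables only register paths that are competitive for some reward.

**Lemma 2.** There is $\varepsilon_1(H)>0$ such that every pruned model of precision $\varepsilon\le\varepsilon_1(H)$ satisfies
$$
\int\rho_T\,d\nu\le13\,\varepsilon/H .
$$

*Proof.* By (4), the gap at $(s,a)$ is at least the oscillation of $g(\cdot,a)$ on $X_s$. Distance functions are admissible, so
$$
\operatorname{diam}X_s\le\varepsilon,\qquad\rho_t\le(t+1)\varepsilon. \tag{5}
$$
This step does not require $\varepsilon$ to be small.

For $x\in\mathcal S$, let $\zeta(x)\in(0,\infty]$ be the least distance between distinct points of the finite set $O=\mathcal W_{4T}x$. Suppose that $\zeta(x)\ge2(T+1)\varepsilon$. Take a path of length $j\le T$ with $x\in X_{s_0}$, and take $z\in X_{s_j}$. Put
$$
u=|z-W_jx|,\qquad g=\min\{u,\operatorname{dist}(\cdot,O)\}.
$$
Extend the path indefinitely along a true trajectory of $z$. For $T\le t\le4T$, its $t$-th cell contains a point at distance exactly $u$ from $W_tx$. Since $2u\le\zeta(x)$, the reward at that point is $u$. In contrast, every true trajectory from $x$ earns zero up to time $4T$. Therefore
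$$
\varepsilon\ge\overline q(s_0,a_0)-q(x,a_0)\ge uH(\gamma^T-2\gamma^{4T+1})\ge uH\left(\tfrac18-2e^{-4}\right)\ge\frac{uH}{12}.
$$
So $\rho_T(x)\le12\varepsilon/H$.

The remaining set $\{\zeta<2(T+1)\varepsilon\}$ does not depend on the model, and its measure tends to zero with $\varepsilon$. Choose $\varepsilon_1$ so that this measure is at most $1/(H(T+1))$, and apply (5) there. ∎

## V. Conservatism that no abstraction can avoid

Throughout this section, Assumption 1 holds and the model has $N$ states.

An *envelope* is a function $h(s,p)$, continuous in the unit vector $p\in\mathbb R^d$, with $h(s,p)\ge\langle p,x\rangle$ for all $x\in X_s$. The support function of a bounded set containing $X_s$ is an example. Propagating by at most one step gives the envelope
$$
h^+(s,p)=\max\Big\{h(s,p),\ \max_a\max_{s'\in\Delta(s,a)}h(s',R_ap)\Big\}.
$$
Let $dp$ be the uniform probability on the unit sphere. Define the width and the Steiner point by
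$$
w_h(s)=d\int h(s,p)\,dp,\qquad\sigma_h(s)=d\int h(s,p)\,p\,dp,
$$
and put $\overline w(h)=\int\max_{s:\,x\in X_s}w_h(s)\,d\nu(x)$. Integrating the nonnegative function $h(s,p)-\langle p,x\rangle$ shows that
$$
|\sigma_h(s)-x|\le w_h(s)\qquad(x\in X_s). \tag{6}
$$

For $r>0$, $x\in\mathcal S$ and $y\in\mathbb R^d$, define
$$
\Psi_h(x,y)=\min_{s:\,x\in X_s}\big\{w_h(s)+|y-\sigma_h(s)|\big\},
$$
$$
Z_h(x)=\frac{\int e^{-\Psi_h(x,y)/r}\,dy}{\int e^{-|y|/r}\,dy},\qquad\Phi_r(h)=-\int\log Z_h\,d\nu .
$$
By (6), $|y-x|\le\Psi_h(x,y)\le|y-x|+2\max_{s:\,x\in X_s}w_h(s)$. Hence
$$
0\le\Phi_r(h)\le2\,\overline w(h)/r. \tag{7}
$$
The next result shows that, in a model with few states, each propagation step raises this potential by a fixed amount.

**Proposition 1.** There is $\beta>0$, depending only on the plant, with the following property. If $\overline w(h)\le D\le D_0$ and $\Phi_r(h^+)-\Phi_r(h)\le\beta$, then
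$$
N\,D^{n-k}\,r^k\ge c .
$$

*Proof.* *Step 1: monotonicity.* For $s'\in\Delta(s,a)$, the function $h^+(s,p)-h(s',R_ap)$ is nonnegative. Integrating it gives
$$
|\sigma_{h^+}(s)-R_a^{-1}\sigma_h(s')|\le w_{h^+}(s)-w_h(s').
$$
If $x\in X_s$, some such $s'$ has $R_ax\in X_{s'}$. The triangle inequality then gives the first of the following inequalities, and the second follows in the same way from $h^+\ge h$:
$$
\Psi_{h^+}(x,y)\ge\Psi_h(R_ax,R_ay),\qquad\Psi_{h^+}(x,y)\ge\Psi_h(x,y). \tag{8}
$$

*Step 2: an almost invariant density.* Let $P_h(x,\cdot)$ be $e^{-\Psi_h(x,\cdot)/r}$, normalized to have integral one. Then $P_h$ is a probability density for $\nu\otimes dy$, with $x$-marginal $\nu$. Let $G$ act diagonally on pairs $(x,y)$. This action preserves $\nu\otimes dy$.

If $0\le f_1\le f_2$ have positive finite integrals $I_1,I_2$, then
$$
\|f_1/I_1-f_2/I_2\|_1\le2(1-I_1/I_2)\le2\log(I_2/I_1).
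$$
Apply this for each $x$ using (8), and integrate over $x$. Since $\nu$ is invariant, both $P_h$ and $P_h\circ R_a$ are within $2\beta$ of $P_{h^+}$ in $L^1$. Writing $P=P_h$,
$$
\|P\circ R_a-P\|_1\le4\beta\qquad(a\in\mathcal A).
$$
Each $b\in B$ is a fixed word in the $R_a^{\pm1}$, so $\|P\circ b-P\|_1\le C\beta$.

*Step 3: the spectral gap.* For $f\in L^1(K)$, apply Assumption 1 to the indicators of $\{f>u\}$ and integrate in $u$. This gives
$$
\Big\|f-\int f\,dm\Big\|_1\le\iint|f(\phi)-f(\phi')|\,dm\,dm\le\frac2\kappa\sum_{b\in B}\|f(b\,\cdot)-f\|_1 .
$$
Take $f(\phi)=P(\phi x,\phi y)$ and integrate over $(x,y)$. The $K$-invariant density $\overline P=\int P\circ\phi\,dm(\phi)$ then satisfies $\|P-\overline P\|_1\le C\beta$. Fix $\beta$ so that this is at most $1/8$. The $x$-marginal of $\overline P$ is again $\nu$.

*Step 4: concentration near Steiner points.* Let $s(x,y)$ be the first minimizer in the definition of $\Psi_h(x,y)$, for a fixed ordering of the states. By (6),
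$$
\mathbb E_P|x-\sigma_h(s(x,y))|\le D.
$$
For fixed $x$, the region $\{y:s(x,y)=s\}$ is star-shaped about $\sigma_h(s)$. Indeed, moving $y$ toward $\sigma_h(s)$ lowers the term of $s$ at unit speed, and lowers no other term faster. On each ray from $\sigma_h(s)$, the radial density in this region is thus proportional to $u^{d-1}e^{-u/r}$ on an interval starting at zero. Its mean is at most $dr$, the mean of the untruncated law. Hence
$$
\mathbb E_P|y-\sigma_h(s(x,y))|\le dr.
$$
By Markov's inequality, the union of the $N$ sets
$$
\mathcal E_s=\{(x,y):x\in\mathcal S_0,\ |x-\sigma_h(s)|\le8D,\ |y-\sigma_h(s)|\le8dr\}
$$
has $P$-probability at least $5/8$. Its $\overline P$-probability is therefore at least $1/2$.

*Step 5: counting.* Suppose $\mathcal E_s\ne\emptyset$. Write $\sigma=\sigma_h(s)$, and pick $x_s\in\mathcal S_0$ within $8D$ of $\sigma$. By invariance,
$$
\overline P(\mathcal E_s)=\int m\{\phi:(\phi x,\phi y)\in\mathcal E_s\}\,\overline P(x,y)\,d\nu\,dy .
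$$
The set of $\phi$ is empty unless $\operatorname{dist}(x,Kx_s)\le16D$. Any two of its elements $\phi,\phi_0$ satisfy $|\phi\phi_0^{-1}\sigma-\sigma|\le16dr$. The two bounds in (2) give $\overline P(\mathcal E_s)\le CD^{n-k}r^k$. Summing over $s$ completes the proof. ∎

**Theorem 1.** Under Assumption 1, let $t\ge1$ be an integer and let $0<D\le D_0/d$. Every symbolic model with $\int\rho_t\,d\nu\le D$ has at least $c\,t^kD^{-n}$ states.

*Proof.* Let $h_0(s,\cdot)$ be the support function of $X_s$, and put $h_{j+1}=h_j^+$. Then $h_j(s,p)$ is the supremum of $\langle p,W_i^{-1}z\rangle$ over paths from $s$ of length $i\le j$ and points $z$ in their last cell. Hence $h_j(s,p)\le\langle p,x\rangle+\rho_t(x)$ for $x\in X_s$ and $j\le t$. It follows that $\overline w(h_j)\le dD$.

Take $r=2dD/(\beta t)$. By (7), $\Phi_r(h_t)-\Phi_r(h_0)\le\beta t$, so one of the $t$ increments is at most $\beta$. Proposition 1 gives $ND^{n-k}(D/t)^k\ge c$. ∎

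## VI. A partition of optimal size

The group $\Gamma$ acts by isometries on $M=\mathcal S^*/K$. Let $\Lambda$ be its image in the isometry group of $M$. Since $G^0/K$ is abelian and $G/G^0$ is finite, $\Lambda$ has an abelian subgroup of finite index and is amenable. This yields a quantity that is exactly conserved by most transitions.

**Lemma 3.** For every $\theta>0$ there are an open set $U\subset\mathcal S^*$ with $\nu(U)>1-\theta$ and a map $\tau:\mathcal S^*\to\Lambda$, locally constant on $U$, such that the orbit $\omega(x)=\tau(x)Kx$ satisfies
$$
\omega(R_ax)=\omega(x)\qquad(x\in U,\ a\in\mathcal A).
$$

*Proof.* Write $R_a$ also for its image in $\Lambda$. By amenability, there is a finite set $F\subset\Lambda$ with $\sum_a|FR_a\,\triangle\,F|<\theta|F|/2$. Put $F'=F\cup\bigcup_aFR_a$.

A nontrivial isometry of a connected Riemannian manifold has a null fixed set. So, for almost every $x$, the points $\lambda Kx\in M$ with $\lambda\in F'$ are distinct. Cover $M$, up to a null set, by countably many disjoint open pieces of small diameter. If the diameter is small enough, these points lie in distinct pieces for all $x$ in an open set $U_0$ with $\nu(U_0)>1-\theta/2$.

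Give the pieces independent uniform marks in $[0,1]$. Let $\tau(x)$ be the $\lambda\in F$ for which $\lambda Kx$ has the largest mark, and define it arbitrarily where this rule is ambiguous. For $x\in U_0$, the element $\tau(R_ax)R_a$ is the corresponding maximizer over $FR_a$. It equals $\tau(x)$ unless the largest mark over $F\cup FR_a$ falls in $FR_a\,\triangle\,F$.

Each $x\in U_0$ therefore fails for some $a$ with probability less than $\theta/2$. Fix distinct marks for which the failing set has measure less than $\theta/2$, and remove that set from $U_0$. Both $\tau$ and failure are locally constant on $U_0$, so the remaining set $U$ is open. ∎

**Theorem 2.** For every plant (1) and every $H\ge2$, there is $\eta_0(H)>0$ such that, for $\eta\le\eta_0(H)$, some partition model with at most $CT^k\eta^{-n}$ cells satisfies $\rho_{T-1}\le10\eta$.

*Proof.* Apply Lemma 3 with $\theta=|\mathcal W_T|^{-2}T^{-n}$. The sets
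$$
E=\mathcal S\setminus U,\qquad Y=\bigcup_{W,W'\in\mathcal W_T}W'W^{-1}E
$$
are closed, and $\nu(Y)<T^{-n}$. Choose $\zeta>0$ so that the $4\zeta$-neighborhood of $Y$ has measure at most $T^{-n}$. Let $U'=\{x\in\mathcal S:\operatorname{dist}(x,E)\ge\zeta\}$, a compact subset of $U$.

Take $\eta$ so small that $(T+2)\eta<\zeta$ and that, within distance $(T+2)\eta$ of any $x\in U'$:

- $\tau$ is constant;
- $V$ differs from $V_x$ by at most $1/T$ in operator norm;
- inequality (3) holds.

*Construction.* Choose a maximal $\eta$-separated family of $K$-orbits in $\mathcal S$, using the Euclidean distance between orbits. Let the label $\ell(x)$ be the member nearest to $\omega(x)$, with ties broken in a fixed order.

Start from the Voronoi tiles of a maximal $\eta/2$-separated subset of $\mathcal S$. Each tile has diameter at most $\eta$ and measure at least $c\eta^n$. Subdivide the tiles as follows.

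1. Cut each tile that meets $U'$ according to $\ell$. Since $\tau$ is constant on the tile, its labels are $\eta$-separated orbits that meet a common ball of radius $2\eta$. There are at most $5^d$ of them.
2. Cut each tile that meets the $3\zeta$-neighborhood of $Y$ further, into at most $CT^n$ sets of diameter at most $\eta/T$. There are at most $CT^{-n}\eta^{-n}$ such tiles.
3. In each tile not treated in step 2, fix a point $z_*$. Cut the tile further into at most $CT^k$ sets, on each of which the $k$-dimensional coordinate $V_{z_*}z$ varies by at most $\eta/T$.

The total number of cells is at most $CT^k\eta^{-n}$.

*Drift.* Consider a path of length $j\le T-1$ from the cell of $x$, and a point $z$ in its last cell. There are points $z_i,z_i'\in X_{s_i}$ with $z_0=x$, $z_{i+1}=R_{a_i}z_i'$ and $z_j'=z$. With $y=W_j^{-1}z$,
$$
y-x=\sum_{i=0}^jW_i^{-1}(z_i'-z_i). \tag{9}
$$
The points $z_i$, $z_i'$ and $W_iy$ all lie within $T\eta<\zeta$ of $W_ix$.

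Suppose first that some point of $\mathcal W_Tx$ is within $2\zeta$ of $E$. Then each $W_ix$ is within $2\zeta$ of $Y$. All cells on the path have diameter at most $\eta/T$, and (9) gives $|y-x|\le\eta$.

Otherwise, all the points $z_i$, $z_i'$ and $W_iy$ lie in $U'$. There the label is preserved within cells by step 1, and under the actions by Lemma 3. Thus $\ell(x)=\ell(z)=\ell(y)$. Since also $\tau(x)=\tau(y)$, the orbits $Kx$ and $Ky$ are within $2\eta$ of each other. Pick $x'\in Kx$ with $|x'-y|\le2\eta$.

By steps 2 and 3 and the choice of $\eta$,
$$
|V_xW_i^{-1}(z_i'-z_i)|=|V_{W_ix}(z_i'-z_i)|\le2\eta/T .
$$
Summing in (9) gives $|V_x(y-x)|\le2\eta$, so $|V_x(x'-x)|\le4\eta$. By (3), $|x'-x|\le8\eta$. Hence $|z-W_jx|=|y-x|\le10\eta$. ∎

The main result now follows.

**Theorem 3.** For every plant (1) and every $H\ge2$, there is $\varepsilon_0(H)>0$ such that, for all $\varepsilon\le\varepsilon_0(H)$,
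$$
N(\varepsilon,H)\le C\,H^{n+k}\varepsilon^{-n},
$$
and a partition model achieves this bound. Under Assumption 1, also
$$
N(\varepsilon,H)\ge c\,H^{n+k}\varepsilon^{-n}.
$$

*Proof.* For the upper bound, combine Lemma 1 with Theorem 2 at $\eta=\varepsilon/(40H)$. For the lower bound, combine Lemma 2 with Theorem 1 at $t=T$ and $D=13\varepsilon/H$. ∎

**Remark 2.** On the two-dimensional sphere, rotations about a single axis need $\Theta(H^2/\varepsilon^2)$ states. Two algebraic rotations that generate a dense subgroup of $SO(3)$ need $\Theta(H^4/\varepsilon^2)$. If the action terms are dropped, the estimate in [1, Thm. 5] takes the form $H\eta$ for these plants, which corresponds to $(H/\varepsilon)^n$ cells. Under Assumption 1, that count is attainable, by a suitable partition, exactly when $k=0$.

**Remark 3.** The lower bound extends to any plant, distance-preserving or not, that maps onto (1) by a 1-Lipschitz map commuting with the actions. The closures of the images of its cells form a symbolic model of (1), and admissible rewards pull back to admissible rewards with the same tables.

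## VII. Case study

The threshold $\varepsilon_0(H)$ in Theorem 3 is not explicit. The two examples below show that neither effect requires exponentially small $\varepsilon$.

### A. Stepping motor

Let $\mathcal S$ be a circle of circumference one. The action $a\in\{-1,0,1\}$ rotates it by $a\alpha$, where $\alpha=(\sqrt5-1)/2$. Here $n=1$ and $k=0$.

On a uniform grid with $N>T$ arcs, $T$ repetitions of $a=1$ reach $T+1$ consecutive arcs. Thus $\rho_T\ge cT/N$, and Lemma 2 forces $N\ge cH^2/\varepsilon$ for small $\varepsilon$. A non-uniform grid saves a factor $H$.

**Proposition 2.** For all $H\ge2$ and $\varepsilon\le1/2$, some partition into at most $24H/\varepsilon$ arcs has precision $\varepsilon$.

*Proof.* The proof uses Ruzsa's covering argument. Put $\eta=\varepsilon/(16H)$ and $Q_L=\{j\alpha:|j|\le L\}$. For $j\ne0$, the number $j\alpha$ is at distance at least $1/(3|j|)$ from the integers. The points of $Q_T$ are therefore at least $1/(6T)\ge2\eta$ apart.

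Choose a maximal set $J$ such that the sets $z+Q_T+(-\eta,\eta)$, $z\in J$, are disjoint. Then $2\eta(2T+1)|J|\le1$. By maximality, every point is within $2\eta$ of $J+Q_{2T}$. Cut the circle into half-open arcs at the points of $J+Q_{3T}$. There are at most $3/(2\eta)=24H/\varepsilon$ arcs.

Each $x$ lies in an arc $I$ of length at most $4\eta$ with endpoints in $J+Q_{2T}$. For every $W\in\mathcal W_T$, the arc $WI$ is a union of cells. A path from the cell of $x$ therefore stays in the arcs $W_iI$ for $T$ steps. Hence $\rho_T\le4\eta$, and Lemma 1 applies. ∎

### B. Attitude control

Let $\mathcal S=SO(3)\subset\mathbb R^9$. The three actions multiply on the left by the rotations through $\arccos(-3/5)$ about the coordinate axes. These rotations freely generate a dense subgroup [17]. Thus $n=k=3$, and Assumption 1 holds by Remark 1.

By Lemma 1, any partition with cells of diameter at most $\varepsilon/(4HT)$ has precision $\varepsilon$. A uniform grid therefore uses $O(H^6/\varepsilon^3)$ cells.

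**Proposition 3.** There is a constant $C_1$ such that, for all $H\ge2$ and $\varepsilon\le H^{-C_1}$, every partition model of precision $\varepsilon$ has at least $cH^6/\varepsilon^3$ cells.

*Proof.* The idea is to insert random actions, so that paths rarely return near their past. For an envelope $h$, define the envelope
$$
h^\circ(s,p)=\frac13\sum_a\max_{s'\in\Delta(s,a)}h(s',R_ap).
$$
For a partition, $\Phi_r(h)=\overline w(h)/r$, and the invariance of $\nu$ gives $\overline w(h^\circ)\ge\overline w(h)$. Start from the support functions $h_0$ of the cells, and put $h_{j+1}=(h_j^+)^\circ$. It suffices to prove
$$
\overline w(h_j)\le D:=C\varepsilon/H\qquad(j\le T). \tag{10}
$$
Indeed, with $r=D/(\beta T)$, some $j<T$ then has $\Phi_r(h_j^+)-\Phi_r(h_j)\le\beta$. For large $C_1$ one has $D\le D_0$, so Proposition 1 gives $Nr^3\ge c$.

The number $h_j(s,p)$ is the optimal expected payoff of a $j$-round process starting at $s$. In each round a uniformly random action is applied, and a player may then apply one more action. The player chooses all successors. The payoff is $\sup_z\langle p,W^{-1}z\rangle$, where $z$ ranges over the last cell and $W$ is the product of the actions. Fix an optimal strategy, and continue its action sequence with random actions up to length $L=20T^2$.

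*Most sequences are separated.* Let $l$ be the least integer with $L^23^{-l}\le T^{-2}$, and put $\zeta=5^{-2l}/2$. Then $\zeta\ge H^{-C}$. Choose $C_1$ large enough that
$$
(H+1)(2T+1)\varepsilon\le\zeta. \tag{11}
$$
Call the sequence *separated* if $|W_i-W_{i'}|\ge\zeta$ for all $i<i'\le L$, in the Frobenius norm of $3\times3$ matrices.

The matrices $5R_a$ are integral and the group is free. So distinct words of length at most $2l$ give matrices at least $2\zeta$ apart. This settles the pairs with $i'-i\le2l$.

If $i'-i>2l$, condition on the process up to time $i'-2l$. At most one word of length $2l$ then gives $|W_{i'}-W_i|<\zeta$. At least $l$ of the next $2l$ actions are drawn at random, so this word occurs with probability at most $3^{-l}$. By a union bound, the sequence is separated with probability at least $1-T^{-2}$.

*Separated paths have small drift.* Fix a separated outcome, a point $x\in X_s$, and a point $z$ in the cell reached after the $j$ rounds. Let $u=|z-Wx|$. Extend the path along the true trajectory of $z$. For $t<L$ choose $z_t\in X_{s_t}$, taking the points of that trajectory once the rounds have ended. By (5), $|z_t-W_tx|\le(2T+1)\varepsilon$ for all $t$. This distance equals $u$ for $t\ge2T$.

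Define the admissible reward
$$
g(\cdot,a)=-\min\big\{Hu,\ \operatorname{dist}(\cdot,\{z_t:t<L,\ a_t=a\})\big\}.
$$
Along the path the upper reward is zero before time $L$. Hence
$$
\overline q(s,a_0)\ge-\gamma^LH^2u\ge-Hu/1024.
$$
By separation and (11), $|W_tx-z_{t'}|\ge Hu$ whenever $t\ne t'$. If the plant, started at $x$, first departs from the action sequence at a time $t<3T$, it receives $-Hu$ at that time. If it does not depart, it receives $-u$ at each time $2T\le t<3T$. All rewards are nonpositive, so in either case
$$
q(x,a_0)\le-\gamma^{3T}Hu\le-Hu/512.
$$
Precision $\varepsilon$ therefore forces $u\le1024\,\varepsilon/H$.

Using (5) on the outcomes that are not separated gives
$$
h_j(s,p)-\langle p,x\rangle\le1024\,\varepsilon/H+T^{-2}(2T+1)\varepsilon .
$$
Integration over $p$ and $x$ proves (10). ∎

## VIII. Conclusion

For distance-preserving plants with finitely many actions, the cost of a pair of Q-tables with gap $\varepsilon$ depends on the group generated by the actions. Partitions with $O(H^{n+k}/\varepsilon^n)$ cells always exist for small $\varepsilon$. Under a spectral gap, no symbolic model is smaller by more than a constant factor. Uniform grids are then optimal when commutators generate all state directions, and they can be wasteful otherwise.

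The lower bounds concern models that serve all Lipschitz rewards, and they do not apply to a model designed for a single reward. This paper also leaves open whether Assumption 1 can be removed, and whether $\varepsilon_0(H)$ can be taken polynomial in $1/H$ for every algebraic plant.
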